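# AN EXACT CONVERGENCE CRITERION FOR GAUSSIAN METROPOLIS ANNEALING OF GENERIC MORSE FUNCTIONS IN $\mathbb R^d$, AND THE ONSET OF TUNNELING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary and sufficient condition is obtained for Metropolis annealing on $\mathbb R^d$, with Gaussian steps of size $b_k$ and temperatures $T_k\to0$, to converge in probability to the global minima of a function $U$. The two sequences need only be positive and nonincreasing, and no relation between them is imposed. The function $U$ is a coercive $C^2$ Morse function that has a nonglobal local minimum and distinct critical values above its minimum, with $e^{-\beta U}$ integrable for some $\beta$. The condition is that a series of escape rates diverge for each nonglobal local minimum. Each rate is governed by a depth that depends on the ratio $a=b^2/2T$. Up to a positive critical ratio, this is the depth seen by the Langevin diffusion. Beyond it the chain jumps through barriers and the depth is strictly smaller. As $a\to\infty$, the depth is determined by the width of the barrier instead of its height. Exact thresholds, including the borderline cases, are found for logarithmic schedules.

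**Key words.** global optimization, simulated annealing, Metropolis algorithm, cooling schedules, metastability

**AMS subject classifications.** 60J05, 65C05, 90C26

## 1. Introduction

Let $U$ be a real function on $\mathbb R^d$, and let $S^*$ be the set of its global minimizers. The simplest continuous form of simulated annealing [15] searches for $S^*$ as follows. At the state $X_k$ it proposes $Y_k=X_k+b_kW_k$, with $W_k$ standard Gaussian, and moves there with probability $\exp(-[U(Y_k)-U(X_k)]^+/T_k)$. Two sequences must be chosen, the step sizes $b_k$ and the temperatures $T_k$. The basic question is which pairs of sequences make $X_k\to S^*$ in probability.

On a finite set with a fixed proposal rule, only the temperatures must be chosen, and Hajek [13] gave the complete answer. A nonincreasing sequence $T_k\to0$ succeeds if and only if
$$\sum_k e^{-D/T_k}=\infty, \tag{1.1}$$
where $D$ is the largest depth of a nonglobal local minimum. Finite chains with more general exponentially small rates are treated in [7], [20].

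In $\mathbb R^d$, sharp results have mainly concerned the Langevin diffusion
$$dY=-\nabla U(Y)\,dt+\sqrt{2T(t)}\,dW \tag{1.2}$$
with $T(t)=\kappa/\log t$. Convergence for large $\kappa$ was proved in [6]. The critical $\kappa$ was found on compact manifolds in [14], and it equals the largest depth when the global minimum is unique. Fournier and Tardif [8] proved convergence above the critical value in $\mathbb R^d$, with no growth condition on a coercive $U$ beyond integrability of some $e^{-\beta U}$. Euler schemes are studied in [19].

Gelfand and Mitter [10] connected the Metropolis chain with (1.2) by writing it as a noisy gradient algorithm with gain
$$a_k=\frac{b_k^2}{2T_k}. \tag{1.3}$$
They proved convergence for $a_k=A/k$ and $b_k^2=B/(k\log\log k)$ with $B/A$ large. To secure tightness, they imposed growth conditions on $U$ and made both the steps and the temperatures state-dependent. They also observed [10, Remark 1] that the chain is less local than a gradient algorithm, although the difference disappears under their scaling. Other sufficient conditions, many of them for proposals wide enough to reach the global minimum directly, appear in [1], [3], [11], [12]. We know of no necessary and sufficient condition that covers both narrow and wide proposals.

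This paper gives such a condition for all positive nonincreasing sequences with $T_k\to0$, when $U$ is a generic Morse function (Conditions 1 and 2 below). The algorithm is not modified in any way. Its nonlocal character enters through the quantity
$$\Gamma_a(x,y)=\max\{U(x),U(y)\}+\frac{|x-y|^2}{4a}, \tag{1.4}$$
which is the effective height of a jump from $x$ to $y$. Measuring barriers with $\Gamma_a$ assigns a depth $D_m(a)$ to each nonglobal local minimum $m$. We show that $D_m(a)$ equals the ordinary depth up to a critical ratio $a_m^*\in(0,\infty)$, is strictly smaller afterwards, and tends to zero.

Three explicit criteria follow. When $\limsup a_k$ is below the critical ratios, the condition is (1.1) with weights $a_k$, for the depth of each minimum. When $a_k=a$ is constant and $T_k=\kappa/\log k$, it is $\kappa\ge\sup_mD_m(a)$. When the cooling is very fast, it involves only the sets of points better than each local minimum. Thus the critical ratios mark where the depths seen by the chain and by the diffusion cease to agree.

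Minimax heights with costs on the edges are familiar for finite chains [7], [20]. At a fixed small temperature, steps of variance proportional to $T$ were studied for a mixture of two Gaussians in [16]. Walks with bounded steps were studied in [4]; there the tunnel effect means passage over a saddle, whereas here tunneling means a jump that avoids the saddle. Other borrowed ideas are credited where they are used.

Section 2 defines the depths and escape rates and states their properties. Section 3 states the convergence theorems. The proofs are in §§ 4 and 5.

## 2. Depths and escape rates

We write $V(x,\rho)$ for the open ball of center $x$ and radius $\rho$, and $q_b$ for the density of $N(0,b^2I)$. Maximum and minimum are denoted by $\vee$ and $\wedge$. For a measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$ and $|\sigma|$ for its mass, and we identify $\sigma$ with its density when it has one. The relation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants. Throughout,
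$$\beta=1/T,\qquad a=b^2/2T.$$

*Condition* 1. $U$ is $C^2$, $\min U=0$, $U(x)\to\infty$ as $|x|\to\infty$, and $\int e^{-\beta_*U}dx<\infty$ for some $\beta_*>0$.

*Condition* 2. Every critical point of $U$ is nondegenerate, no two critical points have the same positive value, and some local minimum is not global.

Both conditions are assumed from now on. Let $\mathcal M$ be the set of local minima and $\mathcal M_+=\mathcal M\setminus S^*$. These sets may be infinite, but each sublevel set contains only finitely many critical points.

For $m\in\mathcal M$, let $B_m$ be the component of $K_m=\{U\le U(m)+\eta_m\}$ that contains $m$. Here $\eta_m>0$ is fixed so small that $\nabla^2U$ is positive definite on a closed ball containing $B_m$, and that $U(m)$ is the only critical value within $2\eta_m$ of $U(m)$. The sets $B_m$ are disjoint.

### 2.1. Depths

A *chain* is a finite sequence of points $x_0,\dots,x_n$, and its *height* is $\max_i\Gamma_a(x_i,x_{i+1})$. For $m\in\mathcal M_+$ and $a>0$, define $D_m(a)$ by
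$$U(m)+D_m(a)=\inf\{\text{height of a chain from } m \text{ to } \{U<U(m)\}\}. \tag{2.1}$$
Define $D_m(0)$ in the same way, using the maximum of $U$ along continuous paths.

By elementary Morse theory, $h=U(m)+D_m(0)$ is the value of a saddle $s_m$ of index one. At $s_m$, the component of $\{U<h\}$ containing $m$ touches a component containing a lower local minimum. Let $-\lambda_m$ be the negative eigenvalue of $\nabla^2U(s_m)$. Let $-L_m$ be the least eigenvalue of $\nabla^2U$ on the convex hull of $\{U\le h\}$. Finally, let $\ell_m$ be the distance from $m$ to $\{U<U(m)\}$.

**THEOREM 1.** *Let $m\in\mathcal M_+$. The function $D_m$ is nonincreasing on $[0,\infty)$. There is a number*
$$a_m^*\in[\,2/L_m,\;2/\lambda_m\,]$$
*such that $D_m(a)=D_m(0)$ if and only if $a\le a_m^*$. Moreover, $aD_m(a)\to\ell_m^2/4$ as $a\to\infty$.*

For example, consider a double well on the line, and let $w(u)$ be the width of its barrier at level $u\in[U(m),h]$. Then $U(m)+D_m(a)=\min_u\{u+w(u)^2/4a\}$. If $U''$ is least at the top of the barrier, then $a_m^*=2/\lambda_m$.

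### 2.2. Escape rates

The Metropolis kernel with parameters $b,T$ is
$$Pf(x)=f(x)+\int q_b(y-x)\,e^{-\beta[U(y)-U(x)]^+}\,(f(y)-f(x))\,dy. \tag{2.2}$$
It is self-adjoint on $L^2(e^{-\beta U}dx)$, with Dirichlet form
$$E(f)=\langle f,(I-P)f\rangle=\frac{1}{2(2\pi b^2)^{d/2}}\iint (f(x)-f(y))^2e^{-\beta\Gamma_a(x,y)}dx\,dy. \tag{2.3}$$
Let $Z_m=\int_{B_m}e^{-\beta U}dx$, so that $Z_m\asymp T^{d/2}e^{-\beta U(m)}$ for small $T$. Let $\pi_m=Z_m^{-1}1_{B_m}e^{-\beta U}$. The *escape rate* of $m\in\mathcal M_+$ is
$$r_m(b,T)=\inf_f E(f)/Z_m. \tag{2.4}$$
The infimum is over the *admissible* functions. These are the bounded Borel $f$ with $\pi_m(f)\ge1$ and with $\pi_{m'}(f)\le0$ for every $m'\in\mathcal M$ such that $U(m')<U(m)$. This is a normalized capacity as in [5], with boundary values replaced by means as in [17]. Taking $f=1_{B_m}$ shows that $r_m\le1$.

We also need the probability that one proposal from $m$ is an improvement:
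$$\varrho_m(b)=\int_{\{U<U(m)\}}q_b(y-m)\,dy.$$

**THEOREM 2.** *Let $m\in\mathcal M_+$. The following hold for all sufficiently small $b$ and $T$.*

(a) *For each $a_1<a_m^*$, we have $r_m\asymp a\,e^{-D_m(0)/T}$, uniformly in $a\le a_1$.*

(b) *There is a constant $C$, independent of $a$, such that*
$$T^{C}b^2e^{-D_m(a)/T}\le r_m\le T^{-C}b^2e^{-D_m(a)/T}.$$
*For each fixed $a>0$, there is also a $c>0$ such that $r_m\ge c\sqrt T\,e^{-D_m(a)/T}$.*

(c) *If $T\le b^{12}$, then $r_m\asymp\varrho_m(b)$.*

## 3. Metropolis annealing with monotone step sizes

*Metropolis Annealing Algorithm.* Let $\{b_k\}$ and $\{T_k\}$ be positive nonincreasing sequences with $T_k\to0$. Let $\{X_k\}$ be the Markov chain whose transition kernel $P_k$ at time $k$ is (2.2) with $b=b_k$ and $T=T_k$.

This is Algorithm 1 of [10] with general sequences and without its state-dependent factor. We say that it *converges* if $X_k\to S^*$ in probability from every initial point. Our main result is the following.

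**THEOREM 3.** *Assume Conditions 1 and 2. The algorithm converges if and only if*
$$\sum_k r_m(b_k,T_k)=\infty\quad\text{for every } m\in\mathcal M_+. \tag{3.1}$$
*If the series for $m$ is finite, then $\limsup_k\mathbb P\{X_k\in B_m\}>0$ for every initial point.*

Theorem 2 makes the criterion explicit in three regimes. In the next theorem, the hypotheses on the sequences need only hold for large $k$.

**THEOREM 4.** *Assume Conditions 1 and 2.*

(a) *Suppose that $\limsup a_k<a_m^*$ for every $m\in\mathcal M_+$. Then the algorithm converges if and only if*
$$\sum_k a_k\,e^{-D_m(0)/T_k}=\infty\quad\text{for every } m\in\mathcal M_+.$$

(b) *Suppose that $T_k=\kappa/\log k$ and $b_k^2=2aT_k$, where $a,\kappa>0$. Then the algorithm converges if and only if $\kappa\ge\sup_mD_m(a)$.*

(c) *Suppose that $b_k^2=v/\log k$ and $T_k\le b_k^{12}$. Then the algorithm converges if and only if $v\ge\sup_m\ell_m^2/2$.*

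The hypothesis of (a) holds if $a_k\to0$. It also holds if $\nabla^2U\ge-LI$ everywhere and $\limsup a_k<2/L$. For the sequences used in [10], the criterion becomes $B/A\ge2\sup_mD_m(0)$.

If $\mathcal M_+$ is finite, the threshold in (b) tends to zero as $a\to\infty$. The chain then converges for cooling constants far below that of the diffusion, although its steps remain of the thermal order $\sqrt{T_k}$. Part (c) includes geometric cooling.

*Remark* 1. When $S^*$ has several points, we do not identify their limiting weights. In [10] this is done, for the schedules considered there, and Condition 2 is not required.

## 4. Proofs of Theorems 1 and 2

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $U$ and on the minima, sets, and levels that have been fixed, but not on $b$, $T$, or $f$. Unless stated otherwise, $b$ and $T$ are small.

### 4.1. Proof of Theorem 1

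The function $\Gamma_a$ decreases in $a$, and a fine subdivision of a path is a chain of nearly the same height. Hence $D_m$ is nonincreasing on $[0,\infty)$.

Put $h=U(m)+D_m(0)$. If $\nabla^2U\ge-LI$ on a segment $[x,y]$, with $L\ge0$, then
$$U\le U(x)\vee U(y)+L|x-y|^2/8\quad\text{on }[x,y]. \tag{4.1}$$
So for $a\le2/L_m$, a chain of height less than $h$ yields a polygonal path in $\{U<h\}$. It follows that $D_m(a)=D_m(0)$.

Let $e$ be a unit eigenvector for $-\lambda_m$. Then
$$\Gamma_a(s_m-te,s_m+te)=h-(\lambda_m/2-1/a)t^2+o(t^2).$$
For $a>2/\lambda_m$, the two components that touch at $s_m$ are therefore joined by a jump of height less than $h$, and $D_m(a)<D_m(0)$. The set of $a$ with $D_m(a)<D_m(0)$ is open, since the height of a chain is continuous in $a$. This proves the assertion about $a_m^*$.

A single jump from $m$ gives $D_m(a)\le\ell_m^2/4a$. Nearly optimal chains thus stay in $\{U\le U(m)+C/a\}$. As $a\to\infty$, these compact sets decrease to the union of $\{m\}$ and the closure of $\{U<U(m)\}$. The first step that leaves $B_m$ has length at least $\ell_m-o(1)$ and starts where $U\ge U(m)$. Hence $D_m(a)\ge(\ell_m-o(1))^2/4a$. □

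### 4.2. Proof of Theorem 2

We use two lemmas. Write $f_x$ for the Lebesgue average of $f$ over $V(x,T)$.

**LEMMA 1.** *Let $K=\{U\le H\}$. There is a Borel map $x\mapsto m(x)\in\mathcal M$ on $K$ such that $x$ is joined to $m(x)$ by a path along which $U$ does not increase. For $f\in L^2(e^{-\beta U}dx)$, the following hold.*

(a) *For $x\in K$, $(f_x-\pi_{m(x)}(f))^2\le\beta^Cb^{-2}e^{\beta U(x)}E(f)$.*

(b) $\int_K(f(x)-\pi_{m(x)}(f))^2e^{-\beta U(x)}dx\le\beta^Cb^{-2}E(f)$.

(c) *If a component of $\{U<H\}$ contains a local minimum $m$ and a compact set $F$, then $\int_F(f-\pi_m(f))^2dx\le b^{-2}e^{\beta(H-c)}E(f)$.*

*Proof.* For a ball $V$ of radius $\rho$, we claim that
$$\int_V\!\int_V(f(x)-f(y))^2dx\,dy\le C(\rho\vee b)^{d+2}\,b^{-2}\,e^{\beta\sup_VU}E(f). \tag{4.2}$$
Divide $[x,y]$ into $n=\lceil\rho/b\rceil$ equal pieces and apply the Cauchy–Schwarz inequality. The map from $(x,y)$ to the endpoints of any one piece has Jacobian $n^{-d}$. So the left side is at most $n^{d+2}$ times the same integral restricted to $|x-y|\le2b$. There $q_b(y-x)\ge cb^{-d}$, which gives (4.2).

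Suppose that $x$ and $y$ are joined in $K\cap\{U\le h\}$ by a path of length at most $C$. Applying (4.2) to $O(\beta)$ balls of radius $2T$ along the path gives
$$(f_x-f_y)^2\le\beta^Cb^{-2}e^{\beta h}E(f). \tag{4.3}$$
Covering $K$ by $O(\beta^d)$ balls of radius $T$ gives, in the same way,
$$\int_K(f(x)-f_x)^2e^{-\beta U(x)}dx\le\beta^Cb^{-2}E(f). \tag{4.4}$$

To define $m(x)$, follow the negative gradient flow from $x$. If it converges to a critical point that is not a local minimum, take a fixed short step in a direction of negative curvature and continue. The resulting paths have bounded length, since on $K$ we have $|\nabla U|^2\ge c\operatorname{dist}(U,\{\text{critical values}\})$.

Now (4.3) and (4.4) give (a) and (b) with $f_{m(x)}$ in place of $\pi_{m(x)}(f)$. Since $m(x)=m$ on $B_m$, this version of (b), for a larger $K$ if necessary, and Jensen's inequality give
$$(\pi_m(f)-f_m)^2\le\beta^Cb^{-2}e^{\beta U(m)}E(f).$$
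Parts (a) and (b) follow. For (c), use (4.3) and (4.4) with paths of bounded length from $F$ to $m$ inside $\{U\le H-2c\}$. □

**LEMMA 2.** *Let $m\in\mathcal M_+$ and $T\le b^{12}$. Then*
$$\int_{\{U\le U(m)-b^8\}}q_b(y-m)\,dy\asymp\varrho_m(b),\qquad \varrho_m(b)\ge e^{-C/b^2}.$$
*Also $P(x,B_m^c)\asymp\varrho_m(b)$, uniformly over $x\in B_m$ with $U(x)\le U(m)+3b^8$.*

*Proof.* The lower bound on $\varrho_m$ is clear. On the shell $\{|U-U(m)|\le4b^8\}\setminus B_m$, the gradient is bounded away from zero. For a suitable $C$, the map $y\mapsto y-Cb^8\nabla U(y)$ sends the shell injectively into $\{U\le U(m)-b^8\}$. It changes volumes and $q_b(y-m)$ only by bounded factors. So the shell has mass at most a constant times that of $\{U\le U(m)-b^8\}$ under $q_b(y-m)\,dy$. This gives the first relation.

For $x$ as stated, $|x-m|\le Cb^4$, so $q_b(y-x)\asymp q_b(y-m)$ for $y\in K_m$. Proposals into $\{U<U(m)\}$ are always accepted. Proposals into the shell have probability $O(\varrho_m)$. Proposals above the shell are accepted with probability at most $e^{-\beta b^8}\le e^{-1/b^4}$. □

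*Proof of Theorem* 2(a). Let two components of $\{U<h\}$ touch at a saddle $s$ with unstable unit vector $e$, and let them contain local minima $m_1$ and $m_2$. We first show that, for $a$ bounded above,
$$(\pi_{m_1}(f)-\pi_{m_2}(f))^2\le Ca^{-1}T^{-d/2}e^{\beta h}E(f). \tag{4.5}$$
Consider the balls $V(s+j\sqrt T e,\sqrt T)$ for $|j|\le\rho/\sqrt T$, with $\rho$ small and fixed. On the double of the $j$th ball, $U\le h+CT-cj^2T$. By (4.2), the squared difference between the averages of $f$ on consecutive balls is at most $e^{-cj^2}$ times the right side of (4.5). The square roots of these factors are summable. Lemma 1(c) compares the averages on the two end balls with $\pi_{m_1}(f)$ and $\pi_{m_2}(f)$, with exponentially smaller errors. This proves (4.5). Taking $s=s_m$ gives the lower bound in (a).

For the upper bound we adapt the test function of [5]. Let $s=s_m$ and $h=U(s)$, and fix $a_2\in(a_1,a_m^*)$. Let $\mathcal A$ be the set of points reached from $m$ by chains whose height for $\Gamma_{a_2}$ is less than $h$. It is a union of components of $\{U<h\}$, and it contains no point lower than $m$. Orient $e$ toward $\mathcal A$, and put $x_1=\langle x-s,e\rangle$. Since $\lambda_m\le2/a_m^*$, we can choose a small $\rho$ and $\lambda<2/a_1$ such that $\nabla^2U\ge-\lambda I$ on $V(s,\rho)$.

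Define $f_0$ on $\{U<h+3\epsilon\}$ as follows. In $V(s,\rho)$, it is $(1+x_1/\sqrt T)/2$ truncated to $[0,1]$. Elsewhere it is $1$ or $0$ according as the nearest component of $\{U<h\}$ belongs to $\mathcal A$ or not. The closures of these components meet only at $s$. So for small fixed $\epsilon$, the function $f_0$ is locally constant outside the slab
$$\Sigma=V(s,\rho/2)\cap\{|x_1|\le\sqrt T\}.$$
Multiply $f_0$ by a smooth function of $U$ that falls from $1$ to $0$ between the levels $h+\epsilon$ and $h+2\epsilon$, and extend by zero. The result $f$ is admissible, has compact support, and satisfies $|\nabla f|\le C/\sqrt T$.

Put $z=y-x$ in (2.3), and fix a small $\rho'>0$. For $|z|\le\rho'$, use
$$(f(x)-f(y))^2\le|z|^2\int_0^1|\nabla f(x+tz)|^2dt.$$
If $x+tz\in\Sigma$, apply (4.1) with $L=\lambda$. At any other point where $\nabla f\neq0$, we have $U(x)\ge h+\epsilon/2$. Because $\lambda a_1<2$, we have $\int q_b(z)|z|^2e^{\beta\lambda|z|^2/8}dz\le Cb^2$. These pairs therefore contribute at most
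$$Cb^2T^{-1}\Big(\int_\Sigma e^{-\beta U}dx+e^{-\beta(h+\epsilon/2)}\Big)\le CaT^{d/2}e^{-\beta h}.$$

Now let $|z|>\rho'$ and $f(x)\ne f(y)$. Either $U(x)\vee U(y)\ge h-CT$, or exactly one of the points is in $\mathcal A$. In both cases $\Gamma_{a_2}(x,y)\ge h$, and hence $\beta\Gamma_a(x,y)\ge\beta h+c|z|^2/b^2$. These pairs contribute at most $Ce^{-c/b^2}e^{-\beta h}$, which is smaller than the preceding bound since $b^2\le2a_1T$. Dividing by $Z_m$ proves (a). The estimate is unchanged if the width of the slab is multiplied by a factor between $1/2$ and $2$. □

*Proof of Theorem* 2(b). By (a), we may assume $a\ge a_m^*/2$ for the two-sided estimate. Then $cT\le b^2\le1$, so powers of $b$ can be absorbed in powers of $T$. Put $h=U(m)+D_m(a)$. By Theorem 1,
$$D_m(a)/T\ge c\,(\beta\wedge b^{-2}). \tag{4.6}$$

Let $\mathcal A$ be the set reached from $m$ by chains of height less than $h$. It contains $B_m\cap\{U<h\}$, so $\pi_m(\mathcal A)\ge1/2$ by (4.6). It misses $B_{m'}$ for each lower $m'$. Hence $2\cdot1_{\mathcal A}$ is admissible. We have $\Gamma_a\ge h$ on $\mathcal A\times\mathcal A^c$, and $\iint e^{-2\beta_*\Gamma_a}\le C$ by Condition 1. Thus $E(1_{\mathcal A})\le Cb^{-d}e^{-\beta h}$, which gives the upper bound.

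For the lower bound, take a chain from $m$ to a lower point, of height at most $h+T$. The functions $\Gamma_a$ are uniformly Lipschitz on bounded sets, so (2.3) gives $(f_{x_i}-f_{x_{i+1}})^2\le\beta^Ce^{\beta h}E(f)$. By Lemma 1(a), the same bound holds for $(\pi_{m(x_i)}(f)-\pi_{m(x_{i+1})}(f))^2$. After loops are erased, the sequence $m(x_i)$ leads from $m$ to a lower minimum in a bounded number of steps. So $1\le\beta^Ce^{\beta h}E(f)$ for admissible $f$.

Now fix any $a>0$. Call two components of $\{U<h\}$ *linked* if they touch at a saddle, or if they contain points $x,y$ with $\Gamma_a(x,y)\le h$. For small $\epsilon$, the components of $\{U<h+\epsilon\}$ are at mutual distances at least $c$. Each contains at most one component of $\{U<h\}$, or two that touch at a saddle. A step of height less than $h+\epsilon$ between different components of $\{U<h+\epsilon\}$ has both ends in $\{U\le h-c'\}$, with $c'>0$ independent of $\epsilon$. Letting $\epsilon\to0$ and using compactness, we obtain a finite sequence of links from the component of $m$ to that of a lower minimum.

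It suffices to prove that local minima $m_1,m_2$ in equal or linked components satisfy
$$(\pi_{m_1}(f)-\pi_{m_2}(f))^2\le CT^{-(d+1)/2}e^{\beta h}E(f). \tag{4.7}$$
For equal components this follows from Lemma 1(c), and for a saddle link from (4.5).

For a link $(x,y)$, let $\Lambda$ be the set of pairs in a small fixed neighborhood of $(x,y)$ where $\Gamma_a\le h+CT$. Its volume is at least $cT^{d+1/2}$. This is clear unless $(x,y)$ is a local minimum of $\Gamma_a$. In that case, write $\Gamma_a$ as the maximum of two $C^2$ functions. The gradients of those attaining the maximum lie on one line, since otherwise there is a descent direction. So $\Lambda$ contains a box of side $T$ along that line and side $\sqrt T$ in the other $2d-1$ directions.

By (2.3), the average of $(f(x')-f(y'))^2$ over $\Lambda$ is at most the right side of (4.7). By Lemma 1(c), the averages of $(f(x')-\pi_{m_1}(f))^2$ and $(f(y')-\pi_{m_2}(f))^2$ satisfy exponentially smaller bounds. This proves (4.7). □

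*Proof of Theorem* 2(c). Here $\beta b^8\ge\beta^{1/3}\ge b^{-4}$. Taking $f=1_{B_m}$ and using Lemma 2 gives $r_m\le C\varrho_m+\beta^Ce^{-\beta b^8}\le C\varrho_m$.

Conversely, let $f$ be admissible with $E(f)\le2Z_m$. For $y\in K_m$ and $x\in B_m$, we have $q_b(y-m)/q_b(y-x)\le e^{C|x-m|/b^2}$. The right side has bounded $\pi_m$-mean because $\sqrt T\le b^2$. Keep only the pairs in $B_m\times\{U<U(m)\}$ in (2.3), and apply the Cauchy–Schwarz inequality in $x$. This gives
$$E(f)/Z_m\ge c\int_{\{U\le U(m)-b^8\}}q_b(y-m)\,(\pi_m(f)-f(y))^2dy.$$
On this domain $\pi_{m(y)}(f)\le0$. By Lemma 1(b), the part of it where $f>1/2$ has volume at most $\beta^Ce^{-\beta b^8}=o(b^d\varrho_m)$. Lemma 2 now gives $E(f)/Z_m\ge c\varrho_m$. □

We record two further estimates. The first is
$$r_m\le b^2\exp(-c(\beta\wedge b^{-2})). \tag{4.8}$$
It follows from (c) when $T\le b^{12}$, and from (b) and (4.6) otherwise. The second holds for small $T$ and all $b$ in a bounded interval $(0,b_0]$:
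$$r_m\ge c\,e^{-C/b^2}. \tag{4.9}$$
To prove it, let $\bar f$ be the Lebesgue average of $f$ over a lower well $B_{m'}$. On this well $U<U(m)$ and $\pi_{m'}\le C\beta^{d/2}$. Also $q_b\ge ce^{-C/b^2}$ on bounded sets. Jensen's inequality and (2.3) therefore bound both $(\pi_m(f)-\bar f)^2$ and $(\pi_{m'}(f)-\bar f)^2$ by $Ce^{C/b^2}E(f)/Z_m$.

## 5. Proofs of Theorems 3 and 4

The plan is to divide time into blocks. On a long block, the probability of leaving a well is comparable to the sum of its escape rates, truncated at one. Short blocks contribute only summable errors.

Write $E_k$ for the form at time $k$, $\nu_k$ for the law of $X_k$, and
$$\beta_k=1/T_k,\qquad N_k=\beta_k\wedge b_k^{-2}.$$
We shall start the chain at times $k_0$ with $\beta_{k_0}\ge2\beta_*\vee1$.

### 5.1. Estimates valid for all time

As in [2, Lemma 3.1], the kernel (2.2) satisfies
$$0\le P\le I\quad\text{on } L^2(e^{-\beta U}dx). \tag{5.1}$$
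Indeed, with $f^u=f1_{\{e^{-\beta U}>u\}}$, we have $\langle f,Pf\rangle\ge\int_0^\infty\!\iint q_b(x-y)f^u(x)f^u(y)\,dx\,dy\,du$, and $q_b$ is positive definite.

Let $\pi_*$ be the probability density proportional to $e^{-\beta_*U}$, and put
$$G_k=\nu_k(U)+\frac{1}{\beta_k-\beta_*}\int\nu_k\log\frac{\nu_k}{\pi_*}\,dx.$$
Call a law at time $k_0$ *regular*, with constant $C_0$, if $G_{k_0}\le C_0$ and its density is at most $C_0(b_{k_0}T_{k_0})^{-d}$. Constants may now depend on $C_0$ and on the sequences, but not otherwise on the initial law or on $k_0$.

**LEMMA 3.** *For a regular initial law and all $k\ge k_0$, the following hold.*

(a) *$\nu_k(U)\le C_0$ and $\sum_kT_kE_k(\sqrt{u_k})\le C_0$, where $u_k=\nu_ke^{\beta_kU}$.*

(b) *On each compact set, $\nu_k\le C(b_kT_k)^{-d}$.*

*Proof.* Part (a) combines the free energy argument of [8] with the discrete entropy inequality of [18]. For $g\ge0$ and any probability measure, $\operatorname{Ent}(g^2)\ge\operatorname{Var}(g)$. This follows from $\log g\ge1-1/g$ after normalizing $g^2$ to have mean one. Hence
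$$P(u\log u)-Pu\log Pu\ge Pu-(P\sqrt u)^2.$$
Integrate against $e^{-\beta_kU}$, and use $P_k^2\le P_k$ and $\nu_{k+1}=(P_ku_k)e^{-\beta_kU}$. We find that one step lowers $\int\nu\log\nu+\beta_k\nu(U)$ by at least $E_k(\sqrt{u_k})$. Raising $\beta$ cannot increase $G$, since relative entropy is nonnegative. So $G_{k+1}\le G_k-T_kE_k(\sqrt{u_k})$, which proves (a).

On a compact set, proposals of length at most $T_k$ are accepted with probability at least $c$. So the probability of moving is at least $cT_k^d$. Thus $\nu_{k+1}\le(1-cT_k^d)\nu_k+b_k^{-d}$ there, and (b) follows by induction. □

A measure $\sigma$ with $|\sigma|\le1$ is *settled at $m$ at time $k$* if
$$\sigma\le1_{B_m}\exp\big(-\beta_k(U-U(m)-N_k^{-1/2})\big).$$

**LEMMA 4.** *Let $\sigma_j=\sigma P_k\cdots P_{j-1}$ for $j\ge k$.*

(a) *Fix $h$. If $\sigma\le\theta e^{-\beta_k(U-h)}$, then $\sigma_j\{U>h\}\le C\theta$ for all $j\ge k$.*

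(b) *Suppose that $b_k\to0$, and fix $\gamma>0$. If $\sigma$ is settled at $m$ at a sufficiently late time $k$, then for all $j\ge k$,*
$$\sigma_j\{U>U(m)+\gamma\}\le e^{-cN_k}, \tag{5.2}$$
$$\sigma_j(B_m^c)\le e^{-cN_k}+C\sum_{k\le i<j}b_i^2e^{-cN_i}. \tag{5.3}$$

*Proof.* Let $\mu_j=\theta e^{-\beta_j(U-h)}$, which is invariant under $P_j$. Define $\tilde\sigma_k=\sigma$ and $\tilde\sigma_{j+1}=(\tilde\sigma_jP_j)\wedge\mu_{j+1}$. Then $\tilde\sigma_j\le\sigma_j\wedge\mu_j$. The mass removed at step $j$ is at most
$$\int(\mu_j-\mu_{j+1})^+dx=\mu_j\{U>h\}-\mu_{j+1}\{U>h\}.$$
These terms telescope, so $\sigma_j\{U>h\}\le\mu_k\{U>h\}\le C\theta$. This proves (a). Taking $h=U(m)+\gamma$ and $\theta=e^{-\beta_k\gamma/2}$ gives (5.2).

For (5.3), use this construction with $\gamma=\eta_m/4$. Let $\chi$ be smooth, with values in $[0,1]$, zero outside $B_m$, and one on $B_m\cap\{U\le U(m)+3\gamma\}$.

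Outside $B_m$ we have $P_i\chi-\chi\ge0$. On $B_m$ we have $|P_i\chi-\chi|\le C\beta_ib_i^2$, because the proposal is centered and an increment $z$ is rejected with probability at most $C\beta_i|z|$. On $B_m\cap\{U\le U(m)+2\gamma\}$ we have the better bound $Ce^{-c/b_i^2}$. The rest of $B_m$ has $\tilde\sigma_i$-mass at most $Ce^{-\beta_i\gamma}$.

Apart from the removed mass, $\tilde\sigma_i(\chi)$ therefore loses at most $Cb_i^2e^{-cN_i}$ at step $i$. Initially $\sigma(\chi)\ge|\sigma|-e^{-cN_k}$, and (5.3) follows. □

### 5.2. Proof of Theorem 3

*Reduction to regular laws.* Assume (3.1), and let $X_0=x\notin S^*$. We check that the chain eventually moves. If $x\notin\mathcal M$, or if $\inf b_k>0$, the probability of moving from $x$ is bounded below. If $x=m\in\mathcal M_+$ and $b_k\to0$, it is at least $c\,r_m(b_k,T_k)$ for large $k$. This follows from Theorem 2(c) when $T_k\le b_k^{12}$, and from (4.8) and the lower bound $cT_k^d$ otherwise. So a move occurs almost surely.

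For any initial point, the law after the first move has a bounded density. We decompose according to the time of that move and restrict the densities to compact sets. A chain that never leaves a point of $S^*$ has already converged. It therefore suffices to prove sufficiency for regular initial laws.

*Steps bounded below.* Suppose that $\inf b_k>0$. Then (3.1) holds by (4.9), and we must prove convergence. Since $ue^{-\beta u}\le T$ for $u\ge0$, for fixed $0<\gamma<H$ we have
$$P_k(U\wedge H)-U\wedge H\le T_k-c\,1_{\{\gamma<U\le H\}}.$$
Hence $\liminf\nu_k\{\gamma<U\le H\}=0$. By Lemma 3(a), letting $H\to\infty$, we get $\limsup\nu_k\{U\le\gamma\}=1$. By Lemma 3(b), we may apply Lemma 4(a) to the restriction of $\nu_k$ to $\{U\le\gamma\}$, with $h=2\gamma$ and $\theta=C\beta_k^de^{-\beta_k\gamma}$. It follows that $\nu_j\{U>2\gamma\}\to0$. From now on we assume that $b_k\to0$.

*Blocks.* Put $p=6d+8$ and $n_k=\lceil b_k^{-2}\rceil$. Call $k$ *cold* if $\beta_k\ge n_k^p$, and *warm* otherwise. A *cold block* is a maximal interval of cold times on which $n_k$ is constant. A *warm block* is a maximal interval of warm times on which $\lceil\beta_k^2\rceil$ and $n_k\wedge\lceil\beta_k^2\rceil$ are constant. For a block $J$, let $N$ be the value of $N_k$ at its first time. On late blocks, $N\le N_k\le N+1$.

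At warm times $\beta_k\le CN_k^p$. By monotonicity, the number of blocks with $N\le n$ is at most polynomial in $n$, and there is at most one cold block for each value of $n_k$. We write $\varepsilon_J$ for any bound of the form $Ce^{-c\sqrt N}$ on a warm block, or $CN^{-2}$ on a cold one. Then
$$\sum_J\varepsilon_J<\infty. \tag{5.4}$$

If a cold block has more than $\exp(N^{3/2})$ steps, we *truncate* it to its first $\lfloor\exp(N^{3/2})\rfloor$ steps. A block is *long* if $\sum_{k\in J}b_k^2\ge3e^{\sqrt N}$, and *short* otherwise. The two *windows* of a long block are its shortest initial and final segments with $\sum b_k^2\ge e^{\sqrt N}$. For every $c>0$,
$$\sum_{k\text{ in a short block or a window}}b_k^2e^{-cN_k}<\infty. \tag{5.5}$$

Fix a large level $H$ outside all the intervals $[U(m),U(m)+\eta_m]$, and let $K=\{U\le H\}$. The following lemma contains the main estimates.

**LEMMA 5.** *Take a regular initial law at time $k_0$. Every sufficiently late long block $J\subset[k_0,\infty)$ has times $t<t'$, one in each window, with the following properties.*

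(a) *For $\tau=t,t'$, there are measures $\sigma_m^\tau$, settled at $m\in\mathcal M\cap K$ at time $\tau$, such that*
$$\Big\|1_K\nu_\tau-\sum_m\sigma_m^\tau\Big\|_{L^1}\le\varepsilon_J.$$

(b) *Let $m\in\mathcal M_+\cap K$ and $R_J=\sum_{t\le k<t'}r_m(b_k,T_k)$. Then*
$$c\,|\sigma_m^t|\,(1\wedge R_J)-\varepsilon_J\le(\sigma_m^tP_t\cdots P_{t'-1})(B_m^c)\le CR_J+\varepsilon_J.$$

We first deduce the theorem from the lemma. Call the times $t,t'$ *checkpoints*.

*Sufficiency.* Assume (3.1), and let $m\in\mathcal M_+\cap K$. Every late truncated block has $R_J\ge1$, by (4.9). If only finitely many blocks are truncated, then $\sum_JR_J=\infty$, by (4.8) and (5.5). In either case there are infinitely many long blocks, and
$$\sum_J(1\wedge R_J)=\infty. \tag{5.6}$$

For each value $h$ of a local minimum in $K$, put
$$Q_h(\tau)=\sum_{U(m')\le h}|\sigma_{m'}^\tau|.$$
Fix $\gamma$ smaller than all $\eta_{m'}$ with $m'\in K$. By (5.2), the mass counted in $Q_h(\tau)$ is still in $\{U\le h+\gamma\}$ at the next checkpoint, apart from $\varepsilon_J$. By Lemma 5(a), it is then counted again, up to a similar error. So $Q_h$ is bounded and is nondecreasing up to summable errors. It therefore converges along the checkpoints. The positive critical values are distinct, so $|\sigma_m^\tau|$ converges too.

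Let $h$ be the largest local minimum value below $U(m)$. By Lemma 5(b) and (5.2), the measure $\sigma_m^t$ sends mass at least $c|\sigma_m^t|(1\wedge R_J)-\varepsilon_J$ into $K_m\setminus B_m$ at time $t'$. The lower measures send at least $Q_h(t)-\varepsilon_J$ there. By Lemma 5(a), $\nu_{t'}(K_m\setminus B_m)\le Q_h(t')+\varepsilon_J$. Hence
$$Q_h(t')\ge Q_h(t)+c\,|\sigma_m^t|\,(1\wedge R_J)-\varepsilon_J.$$
Summing, we obtain $\sum_J|\sigma_m^t|(1\wedge R_J)<\infty$. By (5.6), the limit of $|\sigma_m^\tau|$ is zero.

This holds for every $m\in\mathcal M_+\cap K$, so Lemma 3(a) gives $\lim Q_0(\tau)\ge1-C_0/H$. By (5.2), $\liminf_k\nu_k\{U\le\gamma\}\ge1-C_0/H$ for every $\gamma>0$. Letting $H\to\infty$ proves convergence.

*Necessity.* Suppose that the series for $m$ is finite, and take $H>U(m)$. By (4.9), $b_k\to0$ and only finitely many blocks are truncated. Start the chain with law $\pi_m$ at the first time $k_0$ of a late block. This law is settled at $m$, and it is regular with a constant independent of $k_0$.

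Between the two checkpoints of a block, $\nu_k(B_m)$ loses at most $CR_J+\varepsilon_J$, by Lemma 5. Each remaining interval consists of short blocks and parts of windows. At its start, the mass in $B_m$ is settled up to $\varepsilon_J$, so (5.3) bounds the loss. By (5.4), (5.5), and the finiteness of the series, the total loss is less than $1/2$ if $k_0$ is large. Hence $\nu_k(B_m)\ge1/2$ at all checkpoints, and at all large times if there are only finitely many checkpoints.

Finally, from any initial point the law of $X_{k_0}$ dominates a positive multiple of $\pi_m$. Indeed, the first move has a density bounded below on $B_m$, and all further proposals before time $k_0$ are then rejected with probability bounded below. This proves Theorem 3, given Lemma 5. □

### 5.3. Proof of Lemma 5 for warm blocks

By Lemma 3(a), each window contains a time $\tau$ with
$$b_\tau^{-2}E_\tau(\sqrt{u_\tau})\le C\beta_\tau e^{-\sqrt N}.$$
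Apply Lemma 1(b) to $\sqrt{u_\tau}$, recalling that $\beta_\tau\le CN^p$. It shows that $\sqrt{\nu_\tau}$ is within $\varepsilon_J$, in $L^2(K)$, of a function that is a constant multiple of $e^{-\beta_\tau U/2}$ on each set $\{x:m(x)=m\}$. The squares are then within $\varepsilon_J$ in $L^1(K)$. On $\{m(x)=m\}\setminus B_m$ we have $U>U(m)+\eta_m$. So (a) holds with $\sigma_m^\tau=\nu_\tau(B_m)\pi_m$, where $\pi_m$ is taken at temperature $T_\tau$. These measures are settled because $C\beta_\tau^{d/2}\le\exp(\beta_\tau N_\tau^{-1/2})$.

For (b), write $B=B_m$ and $r_k=r_m(b_k,T_k)$, and let
$$M_k=e^{-\beta_k(U-U(m))}\Big/\int_Be^{-\beta_t(U-U(m))}dx.$$
Let $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ refer to $L^2(M_k)$. Put $\mathcal E_k(f,g)=\langle f,(I-P_k)g\rangle_k$ and $\mathcal E_k(f)=\mathcal E_k(f,f)$.

The increments $\Delta_k=\beta_{k+1}-\beta_k$ within the block have sum $o(1)$, so $M_k(B)=1+o(1)$. Also $\int_{K_m^c}(1+U)M_k\le\varepsilon_J$. It follows that, for $|g|\le1$,
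$$\Big|\int g\,(M_k-M_{k+1})\Big|\le C\Delta_k\Big(\int|g|\,M_{k+1}+\varepsilon_J\Big). \tag{5.7}$$

**CLAIM.** *There is one function $f$, with values in $[0,1]$, such that $\mathcal E_k(f)\le Cr_k$ and $\|f-1_B\|_k\le\varepsilon_J$ for all $k\in J$.*

*Proof.* If $a_k\le a_m^*/2$ at the start of the block, then $a_k\le3a_m^*/4$ throughout it. The test function in the proof of Theorem 2(a) then serves for every $k\in J$.

Otherwise $b_k^{-2}\le C\beta_k$ at the start, so $n_k$ is constant on the block. Choose $i\in J$ with $r_i$ least. Take an admissible function at time $i$ whose quotient in (2.4) is at most $2r_i$, and truncate it to $[0,1]$. Truncation does not increase the form.

For $x\in K_m\setminus B$, the minimum $m(x)$ is lower than $m$. So Lemma 1(b), applied before truncation, and (4.8) give $\|f-1_B\|_k\le\varepsilon_J$.

Both $\beta_k$ and $b_k^{-2}$ vary by at most one on $J$. The weights in (2.3) are therefore comparable, for all $k\in J$, on any fixed set $\{U\le H'\}^2$. If $H'$ is large, the other pairs contribute at most $e^{-\beta_kH'/2}$ to $\mathcal E_k(f)$, and this is at most $r_i$ by (4.9). Hence $\mathcal E_k(f)\le Cr_i\le Cr_k$. □

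For $t\le k\le t'$, put
$$w_k=P_k\cdots P_{t'-1}1_B,\qquad z_k=f-w_k,\qquad \xi_k=\int_B(1-w_k)M_k,\qquad R_k=\sum_{k\le j<t'}r_j.$$
Then $\xi_t$ is the probability that the chain, started from $\pi_m$ at time $t$, is outside $B$ at time $t'$. We must compare $\xi_t$ with $R_t=R_J$. We use three relations:
$$\|z_k\|_k^2+\mathcal E_k(z_{k+1})\le\|z_{k+1}\|_k^2+\mathcal E_k(f), \tag{5.8}$$
$$\|w_k\|_k^2+\mathcal E_k(w_{k+1})\le\|w_{k+1}\|_k^2, \tag{5.9}$$
$$\langle f,z_k\rangle_k=\langle f,z_{k+1}\rangle_k+\mathcal E_k(f,w_{k+1}). \tag{5.10}$$
The last is immediate from $w_k=P_kw_{k+1}$. In each of the first two, the right side minus the left side equals $\langle w_{k+1},P_k(I-P_k)w_{k+1}\rangle_k$, which is nonnegative by (5.1). This way of handling products of noncommuting positive contractions is modeled on the union bound for projections in [9].

*Upper bound.* By (5.7), (5.8), (5.9), and the discrete Gronwall inequality,
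$$\|w_k\|_k\le C,\qquad \|z_k\|_k^2+\sum_{k\le j<t'}\mathcal E_j(z_{j+1})\le CR_k+\varepsilon_J. \tag{5.11}$$
In particular $\|z_k\|_k\le C$. The Claim and the Cauchy–Schwarz inequality then give
$$\int|fz_k-1_B(1-w_k)|\,M_k\le\varepsilon_J. \tag{5.12}$$
Now sum (5.10), using (5.7), (5.11), (5.12), and the bound $|\mathcal E_j(f,w_{j+1})|\le2\mathcal E_j(f)+\mathcal E_j(z_{j+1})$. We obtain $\xi_k\le CR_k+\varepsilon_J+C\sum_{k\le j<t'}\Delta_j\xi_{j+1}$. Hence
$$\xi_k\le CR_k+\varepsilon_J. \tag{5.13}$$

*Lower bound.* We have $f^2-w_k^2=2fz_k-z_k^2$. By (5.11)–(5.13) and the boundedness of the norms,
$$\int|f^2-w_k^2|\,M_k\le C(1\wedge R_J)+\varepsilon_J.$$
Subtract $\|f\|_k^2$ from both sides of (5.9), and sum with the help of (5.7). Since $\sum\Delta_k=o(1)$, this gives
$$2\xi_t\ge\sum_{t\le j<t'}\mathcal E_j(w_{j+1})-o(1)(1\wedge R_J)-\varepsilon_J. \tag{5.14}$$

Suppose that $\xi_{j+1}\le1/8$. At temperature $T_j$ we then have $\pi_m(w_{j+1})\ge3/4$. For each lower $m'$, we have $\pi_{m'}(w_{j+1})^2\le C/M_j(B_{m'})=o(1)$. So $2w_{j+1}-1/2$ is admissible, and $\mathcal E_j(w_{j+1})\ge r_j/5$.

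If $\xi_k\le1/8$ for all $k$, the sum in (5.14) is thus at least $R_J/5$. Otherwise let $k$ be the last time with $\xi_k>1/8$; note that $\xi_{t'}=0$. The sum is then at least $R_k/5$, and $R_k\ge c$ by (5.13). In both cases $\xi_t\ge c(1\wedge R_J)-\varepsilon_J$. This proves (b). □

### 5.4. Proof of Lemma 5 for cold blocks

Here the temperature may be too low for the chain to reach equilibrium within a well, so we argue along paths. Put $\delta=N^{-4}$ and
$$\mathcal N=\bigcup_{m\in\mathcal M\cap K}\big(B_m\cap\{U\le U(m)+\delta\}\big).$$

From any $x\in K\setminus\mathcal N$, one step lowers $U$ by at least $cN^{-6}$ with probability at least $cN^{-6d}$. To see this, suppose first that $|\nabla U(x)|\ge N^{-3}$, and move a distance $cN^{-3}$ against the gradient. Otherwise $x$ is within $CN^{-3}$ of a critical point, which is not a local minimum because $x\notin\mathcal N$. Then move a distance $N^{-3}$ in a direction of negative curvature, with the sign that makes the linear term nonpositive. In both cases, a ball of radius $cN^{-6}$ about the new point gives the required decrease. The proposal density is bounded below on that ball.

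Recall that $T_k\le N^{-6d-8}$, and put $\theta=N^6$. For $u\ge0$ we have $ue^{-\beta_ku}\le T_k$ and $e^{-\beta_ku}(e^{\theta u}-1)\le2\theta T_k$. Consequently,
$$P_k(U\wedge H)-U\wedge H\le N^{-6d-8}-cN^{-6d-6}\,1_{K\setminus\mathcal N}, \tag{5.15}$$
$$P_ke^{\theta U}\le e^{\theta U}\ \text{ on } K\setminus\mathcal N,\qquad P_ke^{\theta U}\le2e^{\theta U}\ \text{ everywhere}. \tag{5.16}$$

Averaging (5.15) over a window yields a time $\tau$ with $\nu_\tau(K\setminus\mathcal N)\le CN^{-2}$. Let $\sigma_m^\tau$ be the restriction of $\nu_\tau$ to $B_m\cap\mathcal N$. Its density is at most $\beta_\tau^C$ by Lemma 3(b), so it is settled. This proves (a).

Suppose that a shell $\{h<U\le h+\delta\}$ lies in $K\setminus\mathcal N$. Consider a passage from $\{U\le h\}$ to $\{U>h+\delta\}$ during the block. Apply (5.16) and optional stopping at the exit from the shell, and sum over the possible last times in $\{U\le h\}$. Such a passage has probability at most
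$$2\exp(N^{3/2}-\theta\delta)=2\exp(N^{3/2}-N^2).$$
We may therefore disregard such passages for $h=U(m)+\delta$ and for $h=U(m)-\eta_m$.

The chain started from $\sigma_m^t$ then stays in $\{U\le U(m)+2\delta\}$. While it is in $B_m$, its conditional probability of leaving at step $k$ is comparable to $r_m(b_k,T_k)$, by Lemma 2 and Theorem 2(c). Up to $\varepsilon_J$, the mass that leaves by time $t'$ therefore lies between $c|\sigma_m^t|(1\wedge R_J)$ and $CR_J$.

It remains to exclude a return. The set $(K_m\setminus B_m)\cap\{U>U(m)-\eta_m\}$ lies in $K\setminus\mathcal N$. By (5.15), a sojourn in it has expected length at most $CN^{6d+6}$. The set is at a positive distance from $B_m$, so a jump to $B_m$ during the sojourn has probability at most $N^Ce^{-cN}$. Once the chain is in $\{U\le U(m)-\eta_m\}$, a return requires one of the disregarded passages. This proves (b). □

### 5.5. Proof of Theorem 4

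Part (a) follows from Theorems 3 and 2(a).

In (b), Theorem 2(b) gives
$$c(\log k)^{-1/2}k^{-D_m(a)/\kappa}\le r_m(b_k,T_k)\le(\log k)^Ck^{-D_m(a)/\kappa}.$$
The series for $m$ therefore diverges exactly when $\kappa\ge D_m(a)$.

For (c), let $y$ be a point of the closure of $\{U<U(m)\}$ nearest to $m$. By Condition 2, $\nabla U(y)\ne0$, so $\{U<U(m)\}$ contains an open ball tangent to its boundary at $y$. The points $y'$ of this ball with $|y'-m|^2\le\ell_m^2+b^2$ have volume at least $cb^{d+1}$. Together with the Gaussian tail bound, this gives
$$c\,b\,e^{-\ell_m^2/2b^2}\le\varrho_m(b)\le b^{-C}e^{-\ell_m^2/2b^2}.$$
By Theorem 2(c), the series for $m$ diverges exactly when $v\ge\ell_m^2/2$. □
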